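\documentclass[12pt]{article}
\usepackage{amsmath, amssymb}
\usepackage{geometry}
\usepackage{hyperref}
\usepackage{times}
\usepackage[numbers]{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newenvironment{proof}{\paragraph{Proof:}}{\hfill$\square$\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cA}{\mathcal{A}}

\title{Beyond Advance and Spot Selling in Queueing Systems: the Cost of Two Uncertainty Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to sell access to an unobservable queue without priorities when the common service valuation and the capacity are both uncertain, each within a bounded range away from zero. The seller may offer any menu of contracts, including refundable tickets and lotteries, whose terms do not depend on the state, on other customers' actions, or on realized congestion. Waiting costs are private and have a continuous positive density on $[0,1]$. The queue may be M/M/$k$, or M/G/1 with finite service variance. We ask how much revenue the best menu loses against state-contingent pricing as the potential arrival rate $\lambda$ grows. If valuation and capacity are jointly uniform on a region of area $|\Omega|>0$, the loss is $(|\Omega|+o(1))/\ln\lambda$. For every bounded joint density it has order $1/\ln\lambda$, and we give upper and lower bounds on the constant, each attained by a class of densities. For independent sources with finitely many values it has order $\lambda^{-1/(2n)}$, where $n\ge2$ is the smaller number of values. In all these cases, deterministic menus, which include advance selling, spot selling and two-stage pricing, lose an amount bounded away from zero. The main lower bound follows from a conservation law: every menu induces an area-preserving map on the set of states.
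\end{abstract}

\section{Introduction}

A theme park that sets next month's prices knows neither how much visitors will enjoy the day nor how many rides will be running. It can sell before this uncertainty is resolved (advance selling), or afterwards at a price fixed beforehand (spot selling). Liu and Zhan \cite{LiuZhan} compare the two in an unobservable M/M/1 queue with uniform waiting costs. They prove that advance selling is weakly better when only the valuation is uncertain, and that spot selling is weakly better when only the capacity is. When both are uncertain, they give numerical evidence that the ranking follows the relative size of the two dispersions. They name two-stage pricing and multi-server systems as open directions.

Behind this comparison lies a design question. A seller can also offer partial refunds, reservations and lotteries, and can let customers choose among them. What is the best that can be done with terms fixed in advance, and how much does uncertainty then cost?

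We study this question when capacity is scarce, meaning that the potential arrival rate $\lambda$ grows while the law of valuation and capacity stays fixed. We keep the operating rules of \cite{LiuZhan}: there is one line without priorities, and contract terms cannot depend on the state, on other customers' actions, or on realized congestion. Within these rules we allow every menu. We also allow correlated sources, any waiting-cost density that is continuous and positive on $[0,1]$, and any queue whose delay increases with load and is of the order of the inverse spare capacity. The \emph{loss} of a menu is its revenue shortfall against a seller who sets the price after seeing the state.

We have three findings. (i) One source of uncertainty costs nothing: in the model of \cite{LiuZhan}, a deterministic menu has zero loss. (ii) With two sources, deterministic menus have a loss bounded away from zero whenever one possible state has a higher valuation and a lower capacity than another. Lotteries make the loss vanish, and can raise revenue by an arbitrarily large factor. (iii) Our main result gives the optimal rate. If the state is uniform on a region $\Omega$, bounded and away from the axes, then
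\[
\text{loss of the best menu}\;=\;\frac{\operatorname{area}(\Omega)+o(1)}{\ln\lambda}.
\]
The constant does not depend on the shape or position of $\Omega$, on the waiting-cost density, or on the queue. For independent uniform sources it is the product of the two ranges. Thus the ratio of the dispersions ranks the two simple strategies, while their product measures the unavoidable cost of uncertainty. Table~\ref{tab} collects the rates.

\begin{table}[ht]
\centering
\caption{Smallest Revenue Loss as $\lambda\to\infty$}
\label{tab}
\begin{tabular}{l|cc}
\hline
Uncertainty & Deterministic menus & All menus\\
\hline
One source, model of \cite{LiuZhan} & $0$ & $0$\\
Independent, $n_v\times n_\mu$ values, $n=\min\{n_v,n_\mu\}\ge2$ & $\Theta(1)$ & $\Theta(\lambda^{-1/(2n)})$\\
Bounded joint density & $\Theta(1)$ & $\Theta(1/\ln\lambda)$\\
Uniform on $\Omega$ & $\Theta(1)$ & $(|\Omega|+o(1))/\ln\lambda$\\
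\hline
\end{tabular}
\end{table}

The reason for the area is the following. Customers react to capacity only through the delay $W$. Let $x$ be the joining rate and $D$ the total waiting cost. Both are first derivatives of aggregate customer surplus, so under any menu $\partial x/\partial\ln W=-\partial D/\partial v$, where $v$ is the valuation. When $x$ is close to capacity, this says that the map from states to $(\ln W,D)$ preserves area. Since $\ln W$ has a range of length about $\ln\lambda$, the waiting cost cannot be small on a large set of states. For the matching menu, we use lotteries to spread the waiting costs of ticket holders over many orders of magnitude. The line then rations by patience, and only customers near the margin bear a noticeable cost.

\subsection*{Related Literature}

The study of strategic joining begins with \cite{Naor} and, for unobservable queues, \cite{Edelson}; see \cite{HassinHaviv}. Pricing and disclosure with uncertain queue parameters are studied in \cite{Hassin2007}, and screening through priorities with known parameters in \cite{MendelsonWhang,Afeche}. The closest work is \cite{LiuZhan}, which brings the advance-selling question of \cite{XieShugan} to queues. Its comparison is related to the choice between prices and quantities \cite{Weitzman}. In particular, \cite{PTV} shows, without congestion, that valuation uncertainty favors setting quantity and market-size uncertainty favors setting price. Our deterministic menus act like the supply functions of \cite{KlempererMeyer}.

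Our contracts are those of sequential screening \cite{CourtyLi,EsoSzentes}, and Lemmas~\ref{lem:account} and~\ref{lem:layers} adapt the standard envelope and monotonicity arguments of that literature. Conditions under which nonrefundable tickets are optimal appear in \cite{Yang}. Those papers have no aggregate capacity shock and no endogenous delay. It is known that a risk of rationing supports early purchases \cite{LiuVanRyzin}, and that lotteries can have unbounded value in multi-product pricing \cite{Briest}. Priority pricing \cite{HarrisRaviv,ChaoWilson} handles aggregate shocks by serving customers in rank order. Our menus obtain a similar order with no ranks in the line.

The link between symmetric cross derivatives and equal areas is classical \cite{Samuelson}, and the two constants in Theorem~\ref{thm:area} are continuous versions of quantities from the theory of guessing \cite{Arikan}. To our knowledge, the resulting bound on all menus and the optimal rates in Table~\ref{tab} are new.

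\section{Model and Analysis}

Potential customers form a Poisson stream of rate $\lambda$. Each privately knows her waiting cost $c\in[0,1]$, drawn from a distribution $G$ with continuous density $g$, where $0<g_-\le g\le g_+$. The state $\omega=(v,\mu)$ consists of a valuation shared by all customers and a capacity. It is independent of the waiting costs and lies in $B=[v_l,v_h]\times[\mu_l,\mu_h]$, with $v_l,\mu_l>0$. Its coordinates may be correlated. Expectations are over the state.

If customers join at rate $x<\mu$, each has expected sojourn time $\cW(x,\mu)$. We assume that $\cW$ is Borel, that it is continuous and strictly increasing in $x$, and that for some constants $\kappa_0,\kappa_1>0$,
\begin{equation}\label{eq:queue}
\kappa_0\le(\mu-x)\,\cW(x,\mu)\le\kappa_1 .
\end{equation}
By the Erlang and Pollaczek--Khinchine formulas, this covers M/M/$k$ with total service rate $\mu$, and M/G/1 with speed $\mu$ and finite service variance. The \emph{base model} is that of \cite{LiuZhan}: $G$ is uniform, $\cW=1/(\mu-x)$, and $\lambda\ge\mu_h$.

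\paragraph{Contracts.}
A \emph{contract} is a nonempty compact set $\Gamma\subset[0,1]\times\mathbb R$. After seeing the state, its holder picks a point $(q,t)\in\Gamma$. She pays $t$ in total and enters the queue with probability $q$, independently of other customers. A \emph{menu} is a collection of contracts that includes the null contract $\{(0,0)\}$. Each customer chooses one contract before the state is revealed. The familiar strategies are special cases.
\begin{itemize}
\item \textbf{Advance Selling:} the contract $\{(0,p),(1,p)\}$.
\item \textbf{Spot Selling:} the contract $\{(0,0),(1,p)\}$. Two-stage pricing offers this together with an advance ticket.
\item \textbf{Refundable Tickets:} the contract $\{(0,\phi),(1,\phi+s)\}$, with \emph{fee} $\phi$ and \emph{strike} $s$.
\end{itemize}
A menu is \emph{deterministic} if it uses only $q\in\{0,1\}$. At delay $W$, a customer's net valuation is $\theta=v-cW$, and her contract is worth
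\[
u_\Gamma(\theta)=\max_{(q,t)\in\Gamma}\,(q\theta-t).
\]
This function is convex with slopes in $[0,1]$, and the chosen $q$ is a subgradient at $\theta$.

\paragraph{Equilibrium.}
An equilibrium consists of Borel maps $\Gamma(c)$, $q(c,\omega)$, $t(c,\omega)$ and $W(\omega)$, where contracts carry the Hausdorff metric. The contract $\Gamma(c)$ maximizes $\E u_\Gamma(v-cW)$ over the menu, and we denote the maximum by $U(c)\ge0$. The point $(q,t)(c,\omega)\in\Gamma(c)$ attains $u_{\Gamma(c)}(v-cW(\omega))$. Finally,
\[
x(\omega):=\lambda\int q(c,\omega)\,dG(c)<\mu,\qquad W(\omega)=\cW(x(\omega),\mu).
\]
Revenue is $R=\lambda\int\E t\,dG$, consumer surplus is $CS=\lambda\int U\,dG$, and social welfare is $SW=R+CS$. Let $R^M$ and $SW^M$ be the suprema of $R$ and $SW$ over all menus and their equilibria. Let $R^{\det}$ be the supremum of $R$ over deterministic menus and their equilibria.

We use two benchmarks. One is $V=\E[v\mu]$, the value of using all capacity with no waiting. The other is the revenue from state-contingent pricing,
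\[
R^F=\E\Big[\max_{T:\,\lambda G(T)<\mu}\lambda G(T)\big(v-T\,\cW(\lambda G(T),\mu)\big)\Big].
\]
Taking $\lambda G(T)=\mu-\lambda^{-1/2}$ gives $T=O(1/\lambda)$ and $\cW\le\kappa_1\sqrt\lambda$, so
\begin{equation}\label{eq:bench}
0\le V-R^F=O(\lambda^{-1/2}).
\end{equation}
Throughout, $C$ denotes a positive constant that may change from line to line. It does not depend on $\lambda$, the realized state, or the equilibrium under consideration.

In each state, define the idle capacity, the waiting cost and the information rent by
\[
I=\mu-x,\qquad D=\lambda W\int_0^1 c\,q\,dG,\qquad K=\lambda W\int_0^1 G(c)\,q\,dc .
\]
Then $K\le(g_+/g_-)D$, and $K=D$ when $G$ is uniform. Moving mass to the lowest types also shows that
\begin{equation}\label{eq:bath}
\lambda\int c\,q\,dG\ \ge\ \frac{(\lambda\int q\,dG)^2}{2\lambda g_+\bar q}\qquad\text{whenever }0\le q\le\bar q .
\end{equation}

\begin{lemma}\label{lem:account}
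In every equilibrium, $V-SW=\E[vI+D]$ and $CS=\lambda U(1)+\E K$. Hence
\[
V-R=\E[vI+D+K]+\lambda U(1).
\]
\end{lemma}
\begin{proof}
Payments cancel in $R+CS$, so $SW=\E[vx-D]$. Let $y(c)=\E[q(c,\omega)W]$, which is finite for $c>0$ because $U(c)\ge0$. Type $c$ can copy the contract and choices of type $c'$, so $U(c)\ge U(c')-(c-c')y(c')$. Thus $U$ is convex on $(0,1]$ with subgradient $-y$, and $U(c)=U(1)+\int_c^1y$. Integrating against $\lambda\,dG$ gives the formula for $CS$.
\end{proof}

All our menus are built from \emph{layers}. Layer $i$ consists of a nonincreasing probability $q_i(c)\ge0$ and a nondecreasing strike $s_i(c)\in[0,v_h]$. There are finitely many layers, and $\sum_iq_i\le1$. The contract meant for type $c$ charges a fee and, with probability $q_i(c)$, grants the right to enter at price $s_i(c)$. The \emph{size} of a layer is $h_i=\lambda\int q_i\,dG$. Its \emph{inflow} in a state is $\lambda\int q_i(c)\one\{s_i(c)+cW<v\}\,dG$.

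\begin{lemma}\label{lem:layers}
For any such layers there are fees and an equilibrium in which each type takes the contract meant for her, $x$ is the sum of the inflows, and $U(1)=0$. All equilibria of this menu have the same revenue and welfare.
\end{lemma}
\begin{proof}
Let $Q(c,\theta)=\sum_iq_i(c)\one\{\theta>s_i(c)\}$, which is nonincreasing in $c$. Since $s_i(c)+cw$ is strictly increasing in $c$, the total inflow at delay $w$ is continuous in $w$. It is also nonincreasing and at most $\lambda g_+v_h/w$. Hence in each state exactly one $x\in[0,\mu)$ equals the total inflow at $W=\cW(x,\mu)$. By \eqref{eq:queue}, $W\le(\lambda g_+v_h+\kappa_1)/\mu_l$.

Set the fees so that type $c$ obtains $U(c)=\int_c^1\E[WQ(z,v-zW)]\,dz\ge0$ from her own contract. From the contract of $c'$ she obtains
\[
U(c')+\int_c^{c'}\E[WQ(c',v-zW)]\,dz\ \le\ U(c')+\int_c^{c'}\E[WQ(z,v-zW)]\,dz=U(c),
\]
whether $c'>c$ or $c'<c$. So this is an equilibrium.

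Consider a second equilibrium, marked by primes. No one enters with a negative net valuation, so $W'$ obeys the same bound as $W$. Adding the two optimality conditions of a type $c>0$ gives $\E[(q-q')(W-W')]\le0$. Integrating over types gives $\E[(x-x')(W-W')]\le0$, so $x=x'$ and $W=W'$ almost surely. The two equilibria therefore share $U$, and hence share $y$ almost everywhere. Since $\E D=\lambda\int cy\,dG$, they have the same $SW$, $CS$ and $R$.
\end{proof}

In these menus every entrant has $cW<v$, so $vI+D+K\le C$ in every state.

\subsection{One Uncertainty Source}

With a single source, terms fixed in advance do as well as state-contingent prices. The capacity case below is in \cite{LiuZhan}. The valuation case is a queueing counterpart of the irrelevance result of \cite{EsoSzentes}.

\begin{prop}\label{prop:one}
In the base model, $R^M\le R^F$. If either $v$ or $\mu$ is constant, then $R^{\det}=R^M=R^F$.
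\end{prop}
\begin{proof}
Lemma~\ref{lem:account} and \eqref{eq:bath} give $R\le\E[vx-2D]\le\E[x(v-xW/\lambda)]\le R^F$.

The optimal state-contingent price is $(1+\lambda v-\sqrt{1+\lambda v})/\lambda$, which does not involve $\mu$. So spot selling earns $R^F$ when $v$ is constant. When $\mu$ is constant, use one layer with $q_1=1$. Let its strike be $\min\{v_h,\mu c/(\mu-\lambda c)^2\}$ for $c<\mu/\lambda$ and $v_h$ otherwise. The entry cutoff $T$ then solves
\[
v=\frac{T}{\mu-\lambda T}+\frac{\mu T}{(\mu-\lambda T)^2}.
\]
This is the first-order condition of the concave function $\lambda T(v-T/(\mu-\lambda T))=vx-2D$. Hence $R=R^F$.
\end{proof}

\subsection{Two Sources and Deterministic Menus}

With two sources, deterministic menus fall short. For a bounded positive random variable $Z$, write $\Pi(Z)=\sup_z z\,\Prob(Z\ge z)$.

\begin{prop}\label{prop:det}
The following hold for every $\lambda$.

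(a) If $v'>v''>0$ and $0<\mu'<\mu''$, then
\[
V-R^{\det}\ge\min\big\{\mu_l(v'-v'')\,\Prob(v\ge v',\mu\le\mu'),\ \ v_l(\mu''-\mu')\,\Prob(v\le v'',\mu\ge\mu'')\big\}.
\]

(b) If $v$ and $\mu$ are independent, then $R^{\det}\le\E[v]\,\Pi(\mu)+\E[\mu]\,\Pi(v)$.
\end{prop}
\begin{proof}
Fix an equilibrium of a deterministic menu. Each $u_{\Gamma(c)}$ has slope $0$ below some $s(c)\in[-\infty,\infty]$ and slope $1$ above it. For $0<c<c'$, neither type prefers the other's contract. Adding these two conditions gives
\[
\E\int_{v-c'W}^{v-cW}\big(\one\{z>s(c)\}-\one\{z>s(c')\}\big)\,dz\ge0 .
\]
Hence, almost surely,
\begin{equation}\label{eq:cross}
(v-c'W,\,v-cW)\cap\{z:s(c')<z<s(c)\}=\emptyset .
\end{equation}
If $c'$ entered and $c$ did not, then $s(c')\le v-c'W<v-cW\le s(c)$, contrary to \eqref{eq:cross}. By Fubini's theorem, $q(c,\omega)=\one\{c\le T(\omega)\}$ for almost all $(c,\omega)$, where $T=G^{-1}(x/\lambda)$. Thus $D+K=xTW$. With $p=(v-TW)^+$, Lemma~\ref{lem:account} gives $R\le\E[xp]$.

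Choose a countable dense set of positive types for which $q(c,\cdot)=\one\{c\le T\}$ almost surely. Discard the null set of states where this identity or \eqref{eq:cross} fails for types in that set. Suppose two remaining states had $x_1<x_2$ and $p_1>p_2$. Pick $c<c'$ from the dense set in $(T_1,T_2)$, so close to the endpoints that $v_1-cW_1>v_2-c'W_2$. Type $c$ stays out in the first state and $c'$ enters in the second, so
\[
s(c')\le v_2-c'W_2<v_1-cW_1\le s(c).
\]
This contradicts \eqref{eq:cross} in the first state. The points $(x,p)$ are therefore totally ordered coordinatewise. They also satisfy $x\le\mu$ and $p\le v$.

(a) If $p\le v''$ throughout the first event, then $v\mu-xp\ge\mu_l(v'-v'')$ there. Otherwise some state has $p>v''$ and $x\le\mu'$. The ordering then forces $x\le\mu'$ throughout the second event, where $v\mu-xp\ge v_l(\mu''-\mu')$.

(b) Parametrize the closure of the ordered set by $x+p$ and interpolate linearly. This gives a Lipschitz curve $(\xi,\pi)$ from the origin with nondecreasing coordinates. In each remaining state, $xp\le\int\one\{\xi\le\mu,\pi\le v\}\,d(\xi\pi)$ along the curve. Therefore
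\[
R\le\int\Prob(\mu\ge\xi)\,\Prob(v\ge\pi)\,(\xi\,d\pi+\pi\,d\xi)\le\Pi(\mu)\,\E[v]+\Pi(v)\,\E[\mu].
\]
\end{proof}

The bound in (a) can be made positive whenever the support of the state is not totally ordered. This includes every law with a density and every pair of independent nonconstant sources.

\textbf{Remark:} Consider the base model with independent continuous sources. By \cite[Section 3.3]{LiuZhan}, selling $x$ advance tickets and posting a spot price $p$ earn, respectively,
\[
x\,\E\Big[\Big(v-\frac{x}{\lambda(\mu-x)}\Big)^+\one\{\mu>x\}\Big]
\quad\text{and}\quad
p\,\E[\mu]\,\E\Big[\frac{\lambda(v-p)^+}{1+\lambda(v-p)^+}\Big].
\]
Both are nondecreasing in $\lambda$, so their suprema converge to $\E[v]\Pi(\mu)$ and $\E[\mu]\Pi(v)$. For large $\lambda$, advance selling thus wins if $\Pi(\mu)/\E[\mu]>\Pi(v)/\E[v]$, and spot selling wins under the reverse inequality. This is a limiting form of the dispersion pattern seen in \cite{LiuZhan}, and agrees with \cite{PTV}. By (b), the better of the two earns at least half of $R^{\det}$ in the limit.

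\subsection{Two Sources and Lotteries}

Under two-stage pricing, a low spot price caps what anyone will pay in advance. A lottery removes this cap, because a small chance of a cheap ticket is a poor substitute for a sure one.

\begin{prop}\label{prop:two}
In the base model, suppose $v>v_l$ and $\mu>\mu_l$ almost surely. A menu with one advance ticket and one free lottery for the right to enter at price $v_l$ achieves $V-R\to\E[(v-v_l)(\mu-\mu_l)]$ as $\lambda\to\infty$.
\end{prop}
\begin{proof}
Use one layer, with $(q_1,s_1)=(1,0)$ for $c\le c_1:=\mu_l/\lambda$ and $(q_1,s_1)=(\lambda^{-1/2},v_l)$ for $c>c_1$. Types with the same terms pay the same fee in equilibrium. With $T=(v-v_l)/W$,
\[
x=\min\{\mu_l,\lambda v/W\}+\sqrt\lambda\,(\min\{T,1\}-c_1)^+ .
\]
For large $\lambda$, the bound $x<\mu_h$ gives $T\le C\lambda^{-1/2}$ in all states. Type $1$ never enters and $U(1)=0$, so the lottery has no fee. Fix a state with $v>v_l$ and $\mu>\mu_l$. Then $I=T/(v-v_l)\to0$, so $x\to\mu$. This forces $\liminf\sqrt\lambda\,T>0$, hence $\lambda v/W\to\infty$, and hence $\sqrt\lambda\,T\to\mu-\mu_l$. It follows that
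\[
2D=W\big(\lambda c_1^2+\sqrt\lambda\,(T^2-c_1^2)\big)\to(v-v_l)(\mu-\mu_l).
\]
Lemma~\ref{lem:account} and dominated convergence finish the proof.
\end{proof}

More lotteries do better. For finitely many states, the optimal rate is a power of $\lambda$.

\begin{theorem}\label{thm:finite}
Suppose $v$ takes $n_v$ values, $\mu$ takes $n_\mu$ values, and every pair has positive probability. Let $n=\min\{n_v,n_\mu\}$. Then $V-R^M=\Theta(\lambda^{-1/(2n)})$ as $\lambda\to\infty$. If $n\ge2$, the same holds for $R^F-R^M$.
\end{theorem}
\begin{proof}
The last sentence follows from the first claim and \eqref{eq:bench}.

\textbf{Lower bound.} Take any equilibrium and put $\epsilon=V-R$. We may assume that $\epsilon$ is below a small constant. By Lemma~\ref{lem:account}, $CS\le\epsilon$, and $I,D\le C\epsilon$ in each possible state. Choose states $\omega_1,\dots,\omega_n$ with $v_1>\dots>v_n$ and $\mu_1<\dots<\mu_n$. Fix $j<n$, and let $\gamma=v_j-v_{j+1}$ and $c^*=\gamma/(2W_j)$.

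A type $c\le c^*$ has a strictly higher net valuation in $\omega_j$ than in $\omega_{j+1}$, so $q(c,\omega_j)\ge q(c,\omega_{j+1})$. Hence
\[
\lambda\int_{c>c^*}q(c,\omega_{j+1})\,dG\ \ge\ x_{j+1}-x_j\ \ge\ \mu_{j+1}-\mu_j-C\epsilon\ \ge\ 1/C .
\]
In particular $c^*<1$. Let $\bar q=\sup_{c>c^*}q(c,\omega_{j+1})$. By \eqref{eq:bath}, $D_{j+1}\ge W_{j+1}/(C\lambda\bar q)$.

Now let a type $c\le c^*/2$ take the contract of a type $c'>c^*$. The function $u=u_{\Gamma(c')}$ is nondecreasing, and its slope on $[v_{j+1},\infty)$ is at least $q(c',\omega_{j+1})$. Therefore
\[
U(c)\ge U(c')+\Prob(\omega_j)\big[u(v_j-\gamma/4)-u(v_j-\gamma/2)\big]\ge\Prob(\omega_j)\,q(c',\omega_{j+1})\,\gamma/4 .
\]
Taking the supremum over $c'$ and integrating over $c\le c^*/2$ gives $CS\ge\lambda\bar q/(CW_j)$. Multiplying the bounds on $CS$ and $D_{j+1}$ yields $W_{j+1}\le C\epsilon^2W_j$.

Finally, $W_n\ge\kappa_0/I_n\ge1/(C\epsilon)$, while \eqref{eq:bath} gives $W_1\le C\lambda\epsilon$. Combining these inequalities gives $1\le C\lambda\epsilon^{2n}$.

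\textbf{Upper bound.} Now put $\epsilon=\lambda^{-1/(2n)}$ and take $\lambda$ large. Let $a_i=(n\mu_h/g_-)\,\epsilon^{2(n+1-i)}$ for $i\le n+1$. Use $n$ layers with constant strikes, sizes $h_i\le\mu_h$, and
\[
q_i(c)=\frac{h_i\,\one\{c\le a_i\}}{\lambda G(a_i)} .
\]
The choice of $a_1$ ensures $\sum_iq_i\le1$. Only types below $v_h/W$ enter, and $I\le\kappa_1/W$. So the sum $Z_i$ of $I$ and the inflows of all layers after $i$ satisfies
\begin{equation}\label{eq:Z}
Z_i\le \frac{C}{Wa_{i+1}}=\frac{C\epsilon^2}{Wa_i}.
\end{equation}

\textbf{Case 1:} There are $n$ capacities $\mu_1<\dots<\mu_n$. Take zero strikes, $h_1=\mu_1-\epsilon$, and $h_i=\mu_i-\mu_{i-1}$ for $i>1$. At capacity $\mu_i$, the first $i$ layers bring at most $\mu_i-\epsilon$, so $Z_i\ge\epsilon$. By \eqref{eq:Z}, $Wa_i\le C\epsilon$. These layers therefore enter in full, and $Z_i=\epsilon$. Hence $vI+D\le v_hZ_i+\mu_hWa_i\le C\epsilon$.

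\textbf{Case 2:} There are $n$ valuations $v_1>\dots>v_n$. Take $s_i=v_i-\epsilon$ and $h_i=\mu_h$. At valuation $v_i$, the earlier layers do not enter. Layer $i$ cannot enter in full, so $Wa_i>\epsilon$, and \eqref{eq:Z} gives $Z_i\le C\epsilon$. Entrants from layer $i$ have $cW<\epsilon$. Again $vI+D\le C\epsilon$.

In both cases $K\le CD$, so Lemmas~\ref{lem:account} and~\ref{lem:layers} give $V-R\le C\epsilon$.
\end{proof}

\textbf{Remark:} If the two-point distributions of \cite{LiuZhan} are combined independently, the optimal loss is $\Theta(\lambda^{-1/4})$. Case 1 also shows that $R^M\to V$ for \emph{every} law on $B$. Apply it to a fixed fine grid of capacities starting at $\mu_l$, and let $\mu_i$ be the largest grid point not above $\mu$. The same argument gives $Z_i=\mu-\mu_i+\epsilon$, so the limiting loss is at most $v_h(1+g_+/g_-)$ times the mesh.

\section{Optimal Menus under Continuous Distributions}

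We now let the state have a bounded density $f$ on $B$. Write $|\cdot|$ for area and $L=\ln\lambda$. Define two effective areas of $f$:
\[
\cA_-(f)=\int_B\!\int_B\min\{f(\omega),f(\omega')\}\,d\omega\,d\omega',
\qquad
\cA_+(f)=\Big(\int_B\sqrt{f(\omega)}\,d\omega\Big)^2 .
\]
Since a minimum is at most a geometric mean, $0<\cA_-(f)\le\cA_+(f)$. By the Cauchy--Schwarz inequality, $\cA_+(f)\le|B|$.

\begin{theorem}\label{thm:area}
Let the state have a bounded density $f$ on $B$. Let $\Delta_\lambda$ be any one of $R^F-R^M$, $V-R^M$ and $2(V-SW^M)$. Then
\[
\cA_-(f)\ \le\ \liminf_{\lambda\to\infty}\Delta_\lambda\ln\lambda\ \le\ \limsup_{\lambda\to\infty}\Delta_\lambda\ln\lambda\ \le\ \cA_+(f).
\]
Moreover, $\Delta_\lambda\ln\lambda$ converges to

(a) $|\Omega|$, if the state is uniform on a Borel set $\Omega\subset B$ of positive area;

(b) $\cA_+(f)$, if $f$ is nondecreasing in both coordinates on $B$;

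(c) $\cA_-(f)$, if on $B$ the density $f$ is a nonincreasing function of $v$ alone.
\end{theorem}

By \eqref{eq:bench}, it suffices to treat $V-R^M$ and $V-SW^M$. Part (a) follows from the general bounds, because both effective areas then equal $|\Omega|$. Section~\ref{sec:cons} proves the conservation law, Section~\ref{sec:lower} the lower bounds, and Section~\ref{sec:upper} the upper bounds.

\subsection{Conservation of Area}\label{sec:cons}

Fix any menu and any equilibrium. We first decompose the contracts into options. Let $\nu_c$ be the measure on $[0,\infty)$ for which $\nu_c([0,\theta))$ is the left derivative of $u_{\Gamma(c)}$ at each $\theta>0$. Its total mass is at most one. Put $\eta=\kappa_0/v_h$, and define a measure on pairs $(c,s)\in(0,\infty)\times[0,\infty)$ by
\[
m(dc,ds)=\lambda\,dG(c)\,\nu_c(ds)+\eta\,dc\,\delta_0(ds),
\]
where $\delta_0$ is the unit mass at zero. The first term counts the options with strike $s$ held by type $c$. The second adds fictitious customers who stand in for idle capacity. For $v,w>0$, the demand and the waiting cost of this population are
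\[
X(v,w)=m\{s+cw<v\},\qquad Y(v,w)=\int cw\,\one\{s+cw<v\}\,dm .
\]
Only types below $v/w$ are counted, so
\begin{equation}\label{eq:X}
\eta v/w\le X(v,w)\le(\eta+\lambda g_+)\,v/w .
\end{equation}

The measure $m$ is $\sigma$-finite and has no atoms, and two distinct lines $\{s+cw=v\}$ share at most one point. Hence only countably many pairs $(v,w)$ give a line of positive mass. Call a value of $v$, or of $w$, \emph{regular} if it occurs in none of these pairs. For regular $v$, the function $X(v,\cdot)$ is continuous and strictly decreasing from $\infty$ to $0$. We can therefore define $\hat W(v,\mu)$ and $\hat D(v,\mu)$ by
\[
X(v,\hat W)=\mu,\qquad \hat D=Y(v,\hat W).
\]
States with irregular $v$ have zero area, and we ignore them. By \eqref{eq:X}, on $B$ we have $\hat W\ge\eta v_l/\mu_h$, and $\ln\hat W$ lies in an interval of length
\[
\Lambda:=\ln\frac{(\eta+\lambda g_+)\,v_h\mu_h}{\eta\,v_l\mu_l}=L+O(1).
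\]

\begin{lemma}\label{lem:area}
(a) The map $(v,\mu)\mapsto(\ln\hat W,\hat D)$ carries Lebesgue measure on $(0,\infty)^2$ to Lebesgue measure on $\mathbb R\times(0,\infty)$.

(b) In almost every state of $B$, we have $\hat W\le W$ and
\begin{equation}\label{eq:Dhat}
\hat D\ \le\ vI+\lambda\int\min\{cW,v\}\,q\,dG\ \le\ vI+D .
\end{equation}
\end{lemma}
\begin{proof}
(a) Fix a regular $v$. Under $m$ restricted to $\{s<v\}$, the variable $r=(v-s)/c$ has the continuous tail function $X(v,\cdot)$. So the image of this measure under $X(v,r)$ is Lebesgue measure on $(0,\infty)$. For Borel $H\ge0$, this means
\[
\int_0^\infty H(v,\mu)\,d\mu=\int_{s<v}H\Big(v,X\big(v,\tfrac{v-s}{c}\big)\Big)\,dm .
\]
Integrate over $v$, exchange the integrals, and substitute $v=s+cw$, so that $dv=cw\,dw/w$. We obtain
\begin{equation}\label{eq:coarea}
\iint H(v,\mu)\,dv\,d\mu=\int_0^\infty\frac{dw}{w}\int H\big(v,X(v,w)\big)\,Y(dv,w).
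\end{equation}
Here $Y(dv,w)$ is the image of $cw\,dm$ under $(c,s)\mapsto s+cw$. Its distribution function is $Y(\cdot,w)$, which for regular $w$ increases continuously from $0$ to $\infty$. Now take $H=\psi(\ln\hat W,\hat D)$ with Borel $\psi\ge0$. For regular $w$, the inner integral in \eqref{eq:coarea} equals
\[
\int\psi\big(\ln w,Y(v,w)\big)\,Y(dv,w)=\int_0^\infty\psi(\ln w,z)\,dz .
\]
This proves (a).

(b) Let $v$ be regular. If $\theta=v-cW>0$, the subgradient $q(c,\omega)$ lies between $\nu_c([0,\theta))$ and $\nu_c([0,\theta])$. By regularity these agree for almost every such $c$. The real options in $\{s+cW<v\}$ thus have mass $\tilde x=\lambda\int_{cW<v}q\,dG\le x$. By \eqref{eq:queue},
\[
X(v,W)=\tilde x+\eta v/W\le x+\kappa_0/W\le\mu,
\]
so $\hat W\le W$. The set $\{s+c\hat W<v\}$ has mass $\mu$ and contains those real options. On them $c\hat W\le cW$, and on the remaining mass $c\hat W<v$. Hence
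\[
\hat D\le\lambda\int_{cW<v}cW\,q\,dG+v(\mu-\tilde x),
\]
which is the middle expression in \eqref{eq:Dhat}.
\end{proof}

\textbf{Remark:} Lemma~\ref{lem:area} is not asymptotic. For every $\lambda$ and every menu, the states whose welfare loss $vI+D$ is at most $z$ cover an area of at most $z\Lambda$. The proof does not use the optimality of the contract choice, so the bound also holds for a planner who observes $c$ and assigns contracts.

\subsection{A Lower Bound for Every Menu}\label{sec:lower}

\begin{lemma}\label{lem:int}
For every Borel set $S\subset B$, we have $\E[\hat D\one_S]\ge\cA_-(f\one_S)/(2\Lambda)$. If $f$ is nondecreasing in both coordinates on $B$, the same holds with $\cA_+$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:area}(a), $|B\cap\{\hat D\le z\}|\le z\Lambda$. So every Borel set $S'\subset B$ satisfies
\[
\int_{S'}\hat D\,d\omega\ge\int_0^\infty(|S'|-z\Lambda)^+\,dz=\frac{|S'|^2}{2\Lambda}.
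\]
Apply this to $S'=S\cap\{f>y\}$ and integrate over $y>0$. Since $\int_0^\infty|S\cap\{f>y\}|^2\,dy=\cA_-(f\one_S)$, the first claim follows.

For the second claim, fix a regular $w$. Let $\sigma_w$ be the restriction of $Y(dv,w)$ to $\{v:(v,X(v,w))\in S\}$. This measure has no atoms, and $\varphi_w(v)=f(v,X(v,w))$ is nondecreasing on that set. Therefore
\[
\int Y(v,w)\,\varphi_w(v)\,d\sigma_w(v)\ge\iint_{v'<v}\varphi_w(v)\,d\sigma_w(v')\,d\sigma_w(v)\ge\frac12\Big(\int\sqrt{\varphi_w}\,d\sigma_w\Big)^2 .
\]
Integrate against $dw/w$. By \eqref{eq:coarea}, the left side becomes $\E[\hat D\one_S]$. The measure $\sigma_w$ vanishes unless $\ln w$ lies in an interval of length $\Lambda$. By the Cauchy--Schwarz inequality and \eqref{eq:coarea}, the right side is then at least $(\int_S\sqrt f)^2/(2\Lambda)$.
\end{proof}

For the rest of this subsection, let $\cA$ stand for $\cA_-$ in general and for $\cA_+$ in case (b) of Theorem~\ref{thm:area}.

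\paragraph{Social Welfare.}
Take $S=B$. Lemmas~\ref{lem:account}, \ref{lem:area} and~\ref{lem:int} give, for every $\lambda$,
\[
V-SW\ \ge\ \E\hat D\ \ge\ \frac{\cA(f)}{2\Lambda}.
\]

\paragraph{Revenue.}
We show that information rents double this bound. Since $\cA(f)\le|B|$, we need only consider equilibria with $V-R\le|B|/L$. For these, $\E\hat D\le|B|/L$.

Let $S=\{\omega\in B:W\ge L^2\}$. Outside $S$ we have $\eta v_l/\mu_h\le\hat W<L^2$. By Lemma~\ref{lem:area}(a), the part of $B\setminus S$ where $\hat D\le L^{-1/2}$ has area at most $L^{-1/2}(2\ln L+C)$. By Markov's inequality, $\Prob(\hat D>L^{-1/2})\le|B|L^{-1/2}$. Since $f$ is bounded, $\Prob(B\setminus S)\to0$ uniformly over these equilibria. The definitions of $\cA_\pm$ and the Cauchy--Schwarz inequality then give
\[
\cA(f\one_S)\ge\cA(f)-2|B|\sqrt{\Prob(B\setminus S)}=\cA(f)-o(1).
\]

Fix $\epsilon\in(0,1)$, and choose $c_0>0$ such that $G(c)\ge(1-\epsilon)\,c\,g(c)$ for $c\le c_0$. For large $\lambda$, all types $c>c_0$ have $cW\ge2v$ on $S$. So on $S$, for every $c$,
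\[
\big(c\,g(c)+G(c)\big)W\ge(2-\epsilon)\min\{cW,v\}\,g(c).
\]
Also $I\le\kappa_1L^{-2}$ on $S$. By \eqref{eq:Dhat}, $D+K\ge(2-\epsilon)\hat D-CL^{-2}$ there. Lemmas~\ref{lem:account} and~\ref{lem:int} now give
\[
V-R\ \ge\ (2-\epsilon)\,\frac{\cA(f)-o(1)}{2\Lambda}-CL^{-2}.
\]
Multiplying by $L$, and letting $\lambda\to\infty$ and then $\epsilon\to0$, proves all the lower bounds in Theorem~\ref{thm:area}.

\subsection{A Menu of Lotteries}\label{sec:upper}

\paragraph{Design.}
Fix $n$. Cut $[v_l,v_h]$ into $n$ bands of width $\ell_v$, and cut $[\mu_l,\mu_h]$ into $n$ intervals of length $\ell_\mu$. This divides $B$ into $n^2$ cells. Go through the bands from the highest valuation to the lowest. For each band, list one base layer of size $\mu_l$, followed by one layer of size $\ell_\mu$ for each of its cells, in increasing order of capacity. All layers of a band have the band's lower endpoint as their strike. Number the layers $1,\dots,N$ in this order, where $N=n(n+1)$, and give each cell the number of its layer.

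Fix positive weights $\beta_i$ on the cells with sum one, and put $\beta_i=0$ for base layers. Let
\[
a_1=\frac{N\mu_h}{g_-\lambda},\qquad b_i=a_i\,e^{\beta_iL'},\qquad a_{i+1}=L^5b_i ,
\]
where $L'=L-5N\ln L-\ln(N\mu_h/g_-)$. Then $b_N=L^{-5}$ and $L'/L\to1$. For large $\lambda$, set
\[
q_i(c)=\frac{\rho_i\,\one\{c\le b_i\}}{\lambda\max\{c,a_i\}},
\]
with $\rho_i$ chosen to give layer $i$ its prescribed size. Since $G(a_i)\ge g_-a_i$, we have $\rho_i\le\mu_h/g_-$. Hence $\sum_iq_i\le1$, and Lemma~\ref{lem:layers} applies.

We use two facts. First, if only types below $T$ enter from layer $i$, its inflow is at most $CT/a_i$. Second, continuity of $g$ at zero gives, for each cell layer,
\begin{equation}\label{eq:rho}
\rho_i\,g(0)=(1+o(1))\,\frac{\ell_\mu}{\beta_iL}.
\end{equation}

\paragraph{Loss in Each State.}
Consider a state in cell $i$ at distance at least $L^{-2}$ from the boundary of the cell. Layers of higher bands have strikes above $v$ and do not enter. In the state's own band, exactly the types below $T=(v-s_i)/W$ use their rights.

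The layers of this band up to and including $i$ have total size above $\mu$, so they cannot all enter in full. Hence $T<b_i$, and $1/W\le L^2b_i$. It follows that $I\le CL^{-3}$, and that all layers after $i$ together have inflow at most $C/(Wa_{i+1})\le CL^{-3}$.

The layers of this band before $i$ have total size at most $\mu-L^{-2}$. Layer $i$ must therefore bring at least $L^{-2}-CL^{-3}$. This gives $T\ge a_i/(CL^2)$, so $W\le CL^2/a_i$.

We can now bound $D$. Each entrant from an earlier layer has $cW\le b_{i-1}W\le CL^{-3}$. Entrants from later layers have $cW<v_h$ and total rate at most $CL^{-3}$. Since $\lambda c\,q_i(c)\le\rho_i$, layer $i$ contributes at most $\rho_iWG(T)=(1+o(1))\rho_i\,g(0)(v-s_i)$. By \eqref{eq:rho}, uniformly over these states,
\[
vI+D\le(1+o(1))\,\frac{\ell_\mu(v-s_i)}{\beta_iL}+CL^{-3}.
\]

\paragraph{Expected Loss.}
The states within $L^{-2}$ of a cell boundary have probability $O(L^{-2})$, and their loss is bounded. Only types below $L^{-5}$ ever enter, so $K=(1+o(1))D$ uniformly. Put
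\[
e_i=2\ell_\mu\int_{\text{cell }i}(v-s_i)\,f\,d\omega .
\]
By Lemma~\ref{lem:account}, both $V-R$ and $2(V-SW)$ are at most $(\sum_ie_i/\beta_i+o(1))/L$, where the sum runs over cells. The infimum of this sum over the weights is $(\sum_i\sqrt{e_i})^2$. Hence, for every $n$,
\begin{equation}\label{eq:upper}
\limsup_{\lambda\to\infty}\Delta_\lambda\ln\lambda\le\Big(\sum_i\sqrt{e_i}\Big)^2=\Big(\int_B\sqrt{f_n}\,d\omega\Big)^2 ,
\end{equation}
where $f_n=e_i/(\ell_v\ell_\mu)^2$ on cell $i$.

On each cell, $f_n$ is an average of $f$ with weight $2(v-s_i)/\ell_v$. This weight has mean one and is at most two. The linear map $f\mapsto f_n$ thus has norm at most two on integrable functions, and $f_n\to f$ uniformly when $f$ is continuous. By approximation, $\int|f_n-f|\to0$ for our $f$. Therefore
\[
\int_B\big|\sqrt{f_n}-\sqrt f\,\big|\le\Big(|B|\int_B|f_n-f|\Big)^{1/2}\to0,
\]
and \eqref{eq:upper} gives the upper bound $\cA_+(f)$.

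In case (c), take $n=1$. The bound \eqref{eq:upper} becomes $2(\mu_h-\mu_l)\,\E[v-v_l]$. This equals $\cA_-(f)$, because the minimum in the definition of $\cA_-$ is attained at the state with the larger valuation. The proof of Theorem~\ref{thm:area} is complete. \hfill$\square$

\subsection{Comparison of Selling Strategies}

Consider the distributions used in the experiments of \cite{LiuZhan}. In the base model, let $v$ and $\mu$ be independent and uniform on $[1-d_v,1+d_v]$ and $[1-d_\mu,1+d_\mu]$, and suppose $0<d_v,d_\mu\le1/3$. Then $\Pi(v)=1-d_v$ and $\Pi(\mu)=1-d_\mu$. As $\lambda\to\infty$, advance selling loses $d_\mu$ and spot selling loses $d_v$. Applying Proposition~\ref{prop:det}(a) to the outer thirds of the two ranges shows that every deterministic menu loses at least $\frac{2}{27}\min\{d_v,d_\mu\}$ in the limit. The two-contract menu of Proposition~\ref{prop:two} loses $d_vd_\mu$, and the best menu loses
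\[
\frac{4d_vd_\mu+o(1)}{\ln\lambda}.
\]
A single lottery thus turns a loss that is first order in the dispersions into one that is second order. The menus of Section~\ref{sec:upper} approach the optimal revenue and welfare constants together. Under them, half of the revenue loss is spent on waiting and half goes to customers, to leading order.

With wider dispersions, the gain from lotteries has no bound. Let $v$ and $\mu$ be independent, each with density proportional to $z^{-2}$ on $[1,e^k]$. Then $\Pi(v)=\Pi(\mu)=1$, and the common mean $M$ is at least $k$. Proposition~\ref{prop:det}(b) gives $R^{\det}\le2M$ for every $\lambda$, while Theorem~\ref{thm:area} gives $R^M\to M^2$. Hence $\liminf R^M/R^{\det}\ge k/2$.

\section{Conclusion}

We have studied the best way to sell access to a congested service with terms fixed before valuation and capacity are known. In the base model, either source alone can be fully absorbed by a deterministic menu. When the sources have a bounded joint density, deterministic menus leave a lasting loss, and the best lotteries reduce it at the rate $1/\ln\lambda$. For uniform states, the exact constant is the area of the uncertainty region. A seller with scarce capacity and both kinds of uncertainty may therefore gain more from adding a lottery than from choosing correctly between advance and spot selling.

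The results have limits. The rates are asymptotic, convergence is slow, and we do not identify the optimal menu for two sources at a given $\lambda$. Outside the three cases of Theorem~\ref{thm:area}, we bound the constant but do not determine it. Cases (b) and (c) show that it depends on where the density is large, since reflecting a nonconstant monotone density of $v$ changes the limit from $\cA_-$ to $\cA_+$. Our menus also rely on risk neutrality and on waiting costs that extend down to zero.

The lower bounds do not apply to sellers who use priorities, auctions, capacity-dependent rationing, or charges tied to realized congestion. They measure what such tools can add to the best fixed menu. A natural next question is whether a version of the conservation law survives with finitely many priority classes.

\begin{thebibliography}{99}

\bibitem{Afeche} P. Af\`eche. Incentive-compatible revenue management in queueing systems: Optimal strategic delay. \emph{Manufacturing \& Service Operations Management}, 15(3):423--443, 2013.

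\bibitem{Arikan} E. Arikan. An inequality on guessing and its application to sequential decoding. \emph{IEEE Transactions on Information Theory}, 42(1):99--105, 1996.

\bibitem{Briest} P. Briest, S. Chawla, R. Kleinberg, and S. M. Weinberg. Pricing lotteries. \emph{Journal of Economic Theory}, 156:144--174, 2015.

\bibitem{ChaoWilson} H.-P. Chao and R. Wilson. Priority service: Pricing, investment, and market organization. \emph{American Economic Review}, 77(5):899--916, 1987.

\bibitem{CourtyLi} P. Courty and H. Li. Sequential screening. \emph{Review of Economic Studies}, 67(4):697--717, 2000.

\bibitem{Edelson} N. M. Edelson and D. K. Hildebrand. Congestion tolls for Poisson queuing processes. \emph{Econometrica}, 43(1):81--92, 1975.

\bibitem{EsoSzentes} P. Es\H{o} and B. Szentes. Optimal information disclosure in auctions and the handicap auction. \emph{Review of Economic Studies}, 74(3):705--731, 2007.

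\bibitem{HarrisRaviv} M. Harris and A. Raviv. A theory of monopoly pricing schemes with demand uncertainty. \emph{American Economic Review}, 71(3):347--365, 1981.

\bibitem{Hassin2007} R. Hassin. Information and uncertainty in a queuing system. \emph{Probability in the Engineering and Informational Sciences}, 21(3):361--380, 2007.

\bibitem{HassinHaviv} R. Hassin and M. Haviv. \emph{To Queue or Not to Queue: Equilibrium Behavior in Queueing Systems}. Kluwer, 2003.

\bibitem{KlempererMeyer} P. D. Klemperer and M. A. Meyer. Supply function equilibria in oligopoly under uncertainty. \emph{Econometrica}, 57(6):1243--1277, 1989.

\bibitem{LiuVanRyzin} Q. Liu and G. J. van Ryzin. Strategic capacity rationing to induce early purchases. \emph{Management Science}, 54(6):1115--1131, 2008.

\bibitem{LiuZhan} Y. Liu and D. Zhan. Advance versus spot selling in queueing systems: The effect of uncertainty sources. arXiv:2610.30156, 2026.

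\bibitem{MendelsonWhang} H. Mendelson and S. Whang. Optimal incentive-compatible priority pricing for the M/M/1 queue. \emph{Operations Research}, 38(5):870--883, 1990.

\bibitem{Naor} P. Naor. The regulation of queue size by levying tolls. \emph{Econometrica}, 37(1):15--24, 1969.

\bibitem{PTV} V. Padmanabhan, I. Tsetlin, and T. Van Zandt. Setting price or quantity: Depends on what the seller is more uncertain about. \emph{Quantitative Marketing and Economics}, 8(1):35--60, 2010.

\bibitem{Samuelson} P. A. Samuelson. Maximum principles in analytical economics. \emph{American Economic Review}, 62(3):249--262, 1972.

\bibitem{Weitzman} M. L. Weitzman. Prices vs.\ quantities. \emph{Review of Economic Studies}, 41(4):477--491, 1974.

\bibitem{XieShugan} J. Xie and S. M. Shugan. Electronic tickets, smart cards, and online prepayments: When and how to advance sell. \emph{Marketing Science}, 20(3):219--243, 2001.

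\bibitem{Yang} F. Yang. Screening frontiers. arXiv:2602.20087, 2026.

\end{thebibliography}

\end{document}
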